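\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\piinv}{\pi^{-1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}

\title{Half of Every Weighting Suffices: Scatter Plots Without False Neighbors at a Constant Factor in Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Visualizations of classifiers, such as DeepView, are rated by average scores, but they are consulted about exceptional points. We determine when average quality implies that some picture is reliable at every point. Fix a display dimension $m\ge2$, and call a plot of a finite metric space faithful if it shortens no distance. Suppose that, for every probability weighting of the data, more than half of the weight has a faithful plot in a cube of side $L$. We prove that the whole data set then has one in a cube of side $CL$, where $C$ depends only on $m$. Under the worst weighting, the best boundary length of an area-proportional display and the best score in a multiscale majority test are also comparable to the optimal side. As a consequence, a complete separable metric space either is covered by countably many Lipschitz images of subsets of $[0,1]^m$, or carries a probability measure that vanishes on all of them. The plots we construct may separate true neighbors, and the results do not certify the output of a given heuristic.
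\end{abstract}

\section{Introduction}

Scatter plots are among the few tools that show a trained model on many inputs at once. DeepView, due to Schulz, Hinder and Hammer \cite{deepview}, measures distances with a metric derived from the classifier, projects the data to the plane with UMAP \cite{umap}, and colors the background by means of an inverse projection. Its purpose is to expose outliers, adversarial examples and poisoned data.

The quality of such a picture is reported through averages. One counts how often a vote among plotted neighbors returns the right label, and how often a label survives the passage to the plane and back. The second score reaches $99.5\%$ in the CIFAR-10 experiment of \cite{deepview}. But the point of interest there is one adversarial image added to $300$ others, and it weighs less than the remaining error. What a user needs is a picture of moderate size in which \emph{no} datum has false neighbors. Deciding whether such a picture exists is the finite form of a basic question of geometric measure theory: which metric spaces are Lipschitz images of subsets of a square?

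We show that averages answer this question, up to a constant factor, provided that the data may be reweighted. The metric is arbitrary, and the constants depend only on the display dimension.
(i) We prove that every finite data set has a weighting under which plotting more than half of the weight is about as hard as plotting everything.
(ii) We deduce that the smallest canvas without false neighbors is comparable to the optimal value, under the worst weighting, of two scores for inverse projections: a boundary length and a majority test.
(iii) Since the number of points does not enter, we obtain a characterization of Lipschitz images among all metric spaces, and of their countable unions among complete separable spaces.

\section{Related Work}

False neighbors correspond to a loss of precision in the retrieval view of visualization of Venna et al.\ \cite{venna}. Lui et al.\ \cite{lui} bound the precision that continuous projections can attain. Inverse projections such as \cite{deepview,unprojection} are fitted and evaluated on average.

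Subsets of Lipschitz curves in the plane were characterized by Jones \cite{jones}. For $m\ge2$, David and Toro \cite{dt} parametrize sufficiently flat sets. The work closest to ours is that of Badger and Schul \cite{bs}, who build Lipschitz maps into metric spaces by nested square packing under a summability condition. They point out that no analogue of the metric characterization of curves is available for $m\ge2$. Balka and Keleti \cite{bk} pose the question for general domains and give a sufficient condition in terms of dimensions. Our conditions are necessary and sufficient in every metric space. They are variational, and they are not local formulas like that of Jones. G\'asp\'ar \cite{gaspar} recently solved Laczkovich's problem, which concerns maps in the other direction, onto a cube.

Reweighting is the mechanism of boosting \cite{fs}. Together with the rounding of fractional covers \cite{lovasz}, it gives our main bound with an extra factor $(\log n)^{1/m}$ for $n$ points, which says nothing about infinite spaces. For curves this factor can be removed by the cut relaxation of spanning trees \cite{gw}. We know of no earlier way to remove it for $m\ge2$. Our proofs use power diagrams with prescribed volumes \cite{aha}, Minty's observation that the identity plus a monotone map is expanding \cite{minty} (the related proximal maps also appear in \cite{gaspar}), a grouping argument in the style of bin packing \cite{fl}, and Lipschitz truncation by maximal functions \cite{eg}.

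\section{Faithful plots: a guarantee at every datum}

Fix $m\ge2$; scatter plots are the case $m=2$. The letter $C$ denotes positive constants that depend only on $m$, and $a\lesssim b$ means $a\le Cb$.

\begin{definition}
A \emph{faithful plot} of a finite metric space $(X,d)$ is a map $\pi:X\to\R^m$ with
\[
|\pi(x)-\pi(y)|\ge d(x,y)\qquad\text{for all }x,y\in X.
\]
The \emph{canvas size} $s(X)$ is the least $s$ such that $X$ has a faithful plot in $[0,s]^m$.
\end{definition}

Every injective plot becomes faithful after magnification, so the issue is the size of the canvas. To see what it controls, let $\pi$ be faithful and let $\piinv(u)$ be a datum plotted nearest to the position $u$. Then
\begin{equation}\label{eq:inverse}
d(\piinv(u),x)\le 2|u-\pi(x)|\qquad\text{for all }u\in\R^m,\ x\in X.
\end{equation}
Conversely, if any inverse projection satisfies \eqref{eq:inverse}, then $2\pi$ is faithful. The discriminative metric of \cite{deepview}, for a classifier $f$ and mixture $\lambda<1$, satisfies $d(x,y)\ge(1-\lambda)d_{\mathrm{JS}}(f(x),f(y))$, where $d_{\mathrm{JS}}$ is the Jensen--Shannon metric. So \eqref{eq:inverse} limits how fast the displayed prediction can change around every single datum. All results below apply to this metric whenever it is finite on the data, once points at distance zero are identified.

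Suppose that we can plot parts of $X$ faithfully. There are three obstacles to merging these plots.
(i) About $\log|X|$ parts may be needed to cover $X$, so placing them side by side is too expensive.
(ii) If later parts are instead cut up and inserted into earlier ones, then room has to be opened at many scales in the same place.
(iii) Insertions are nested to unbounded depth, so we cannot afford to lose a constant factor at each of them.

\subsection{Proposed Construction Scheme}

We proceed in four steps.
\begin{enumerate}
\item Reweight the data to obtain a random partial plot, called a sheet, that contains each datum with probability at least $1/2$.
\item Draw independent sheets. Cut the new points of each sheet into patches whose size is proportional to their distance from all earlier sheets. The expected total area of the patches decays geometrically.
\item Attach each patch to a nearby patch of an earlier sheet.
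\item Insert the patches recursively. Power diagrams open the necessary room at an additive cost in side length.
\end{enumerate}

\section{Dimensionality reduction under reweighting}

A \emph{weighting} is a probability measure on $X$. Our main result says that the volume $s(X)^m$ of the optimal canvas can be charged to the data points so that no subset pays much more than its own canvas, with a margin, would cost. Part (b) is thus an analogue of Frostman's lemma for canvas size.

\begin{theorem}\label{thm:main}
Let $X$ be a finite metric space of diameter $\Delta>0$.
\begin{enumerate}
\item[(a)] Let numbers $w_G\ge0$, indexed by the nonempty subsets $G\subseteq X$, satisfy $\sum_{G\ni x}w_G\ge1$ for every $x\in X$. Then
\[
s(X)^m\le C\sum_G w_G\,(s(G)+\Delta)^m .
\]
\item[(b)] There is a weighting $\nu^*$ such that, for every nonempty $G\subseteq X$,
\[
\nu^*(G)\le C\left(\frac{s(G)+\Delta}{s(X)}\right)^m .
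\]
\end{enumerate}
\end{theorem}

All proofs are in the appendix. The proof of (a) builds the complete plot from the partial ones. Hence any method that plots a fixed share of the weight can be boosted.

\begin{corollary}\label{cor:boost}
Let $X$ have $n\ge2$ points and diameter $\Delta$, and let $0<\theta\le1$. Suppose that a procedure returns, for every weighting $\nu$, a set $G$ with $\nu(G)\ge\theta$ and a faithful plot of $G$ in $[0,L]^m$. Then the outputs of $\lceil4\theta^{-1}\ln n\rceil$ calls can be assembled into a faithful plot of $X$ in a cube of side $C\theta^{-1/m}(L+\Delta)$.
\end{corollary}

\subsection{Average scores for inverse dimensionality reduction}

We now rate inverse projections directly. The following objects assign a datum to each pixel of the unit cube. They are allowed to jump.

\begin{definition}
A \emph{display} of a weighting $\nu$ is a map $F:[0,1]^m\to X$ with $\vol F^{-1}(x)=\nu(x)$ for all $x$, which is constant on the interior of each cell of a finite tiling by convex polytopes. Its \emph{boundary length} is
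\[
\Per(F)=\sum_{\{K,K'\}}d(F(K),F(K'))\,\vol_{m-1}(K\cap K'),
\]
summed over pairs of distinct cells. Write $Q(u,t)=\{v\in[0,1]^m:|v-u|_\infty\le t\}$. A pixel $u$ \emph{passes the majority test} with slope $L$ and margin $\delta$ if, for every $t>0$,
\[
\vol\{v\in Q(u,t):d(F(u),F(v))\le Lt\}\ge\left(\tfrac12+\delta\right)\vol Q(u,t).
\]
\end{definition}

The boundary length weights each drawn border by the jump across it, so it is the mean gradient of the inverse projection. The majority test is a version, at all radii, of the neighbor vote used in \cite{deepview}. We compare three scores:
\begin{align*}
H(\nu)&=\min\{s(G):\nu(G)>\tfrac12\},\\
M_\delta(\nu)&=\inf\{L>0:\text{in some display of $\nu$, pixels of total volume $>\tfrac12$}\\
&\hspace{6.5em}\text{pass with slope $L$ and margin $\delta$}\},\\
B(\nu)&=\inf\{\Per(F):F\text{ a display of }\nu\}.
\end{align*}

\begin{theorem}\label{thm:scores}
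Let $X$ be a finite metric space and $0<\delta\le1/4$. Every weighting satisfies
\[
\delta H(\nu)\le 2m\,M_\delta(\nu),\qquad M_\delta(\nu)\le C\,B(\nu),\qquad B(\nu)\le m\,s(X).
\]
Moreover $s(X)\le C\sup_\nu H(\nu)$. In particular, the four numbers
\[
s(X),\qquad \sup_\nu H(\nu),\qquad \sup_\nu M_{1/4}(\nu),\qquad \sup_\nu B(\nu)
\]
agree up to factors that depend only on $m$.
\end{theorem}

A display may therefore fail at almost half of its pixels, and surround each of the others with a quarter of false neighbors at every radius. If this much can be achieved for every weighting, then a constant enlargement of the canvas allows a plot with no false neighbor at all.

\subsection{From data sets to data spaces}

By a \emph{Lipschitz image} we mean the image of a subset of $[0,1]^m$ under a Lipschitz map. The scores of a finitely supported probability measure are computed on its support.

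\begin{theorem}\label{thm:infinite}
Let $Z$ be a nonempty metric space.
\begin{enumerate}
\item[(a)] $Z$ is a Lipschitz image if and only if $H(\nu)$ is bounded over all finitely supported probability measures $\nu$ on $Z$. The same holds with $M_{1/4}$ or $B$ in place of $H$.
\item[(b)] If $Z$ is complete and separable, then exactly one of the following holds: $Z$ is a countable union of Lipschitz images, or some Borel probability measure on $Z$ vanishes on every Lipschitz image.
\end{enumerate}
\end{theorem}

In the terminology of \cite{bs}, part (b) implies that if every probability measure on $Z$ is $m$-rectifiable, then $Z$ itself is covered by countably many Lipschitz images, with no exceptional set.

\section{Examples}

Three examples show what the hypotheses are needed for.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] In Corollary~\ref{cor:boost}, the term $\Delta$ cannot be omitted, and the order $\theta^{-1/m}$ cannot be improved.
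\item[(b)] There are arbitrarily large spaces $X$ with $s(X)\gtrsim(\log|X|)^{1/m}$ in which every nonempty $Y\subseteq X$ has a subset $G$ with $|G|>|Y|/2$ and $s(G)\le2$.
\item[(c)] For $m=2$ and all large $T$, there is a space $X$ with $4^T$ points such that $s(X)\gtrsim T$ and $\sup_\nu M_0(\nu)\lesssim\sqrt{T\log T}$.
\end{enumerate}
\end{proposition}

By (b), subsampling cannot replace reweighting. Even if every subsample is tested, the logarithmic loss of the set cover argument really occurs. By (c), one half is the exact threshold for the vote in the plane. Any fixed positive margin determines the canvas size up to a constant, and margin zero does not.

\section{Conclusion}

We have shown that a data set has a small plot without false neighbors precisely when it has good average scores under all weightings, up to constants that depend only on the display dimension. A single weighting witnesses failure. This suggests evaluating methods such as DeepView under adversarially chosen weights, and Corollary~\ref{cor:boost} shows how success in such a test can be turned into a guarantee for each datum.

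We have not optimized the constants, and the assembled plot need not resemble the partial ones. It remains open whether $s(X)$ can be approximated within a constant factor in polynomial time. Another question is how much of the converse requirement, that true neighbors stay close, can be retained.

\small
\normalsize

\appendix
\section{Appendix: Proofs}

We write $q=1-1/m$ and $\|a_i\|=(\sum_i a_i^m)^{1/m}$, and $\ball$ is the closed unit ball of $\R^m$.

\subsection{Opening room in a plot}

For a finite metric space $Y$ and $\rho\ge0$, let $\Phi_\rho(Y)$ be the infimum of all $\varphi>0$ with the following property: for \emph{every} convex body $K$ with $\vol K\ge\varphi^m$, the space $Y$ has a faithful plot in $K+\rho\ball$. Every $\varphi>\Phi_\rho(Y)$ has this property. Singletons have $\Phi_\rho=0$, and taking a cube for $K$ gives
\begin{equation}\label{eq:sphi}
s(Y)\le\Phi_\rho(Y)+2\rho .
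\end{equation}
In Lemmas~\ref{lem:slice}, \ref{lem:subst} and \ref{lem:insert}, we assume that $\rho>0$, that $\diam Y\le100\rho$, and that $Y$ is partitioned into nonempty parts $Y_i$. It is essential that the norms in their conclusions have coefficient one.

\begin{lemma}\label{lem:slice}
$\Phi_\rho(Y)\le\|\Phi_\rho(Y_i)+C\rho\|$.
\end{lemma}
\begin{proof}
Let $\varphi_i>\Phi_\rho(Y_i)$ and $v_i=(\varphi_i+A\rho)^m$, with a constant $A$ chosen below. Put $V(I)=\sum_{i\in I}v_i$.

An index set $I$ with $|I|\ge2$ splits into two nonempty parts, each of which is a singleton or has weight at most $\frac23V(I)$. Indeed, if some $v_i\ge V(I)/3$, split off $i$. Otherwise collect indices until their weight first reaches $V(I)/3$. Repeated splitting gives a binary tree. Let $S(I)$ be the sum of $V(J)^q$ over its inner nodes $J\subseteq I$. Along the inner nodes containing $i$, the weight grows by a factor of at least $3/2$ at each step. Hence
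\[
S(I)=\sum_{i\in I}v_i\sum_{J:\ i\in J\subseteq I}V(J)^{-1/m}\le C_1\sum_{i\in I}v_i^q ,
\]
where $C_1$ depends only on $m$. Set $c=204m$, $A=cC_1$ and $N(I)=V(I)+c\rho S(I)$. Since $v_i^{1/m}\ge A\rho$, we have $N(I)\le2V(I)$.

We show by induction on the tree that $\bigcup_{i\in I}Y_i$ has a faithful plot in $K+\rho\ball$ whenever $\vol K\ge N(I)$. This is clear for leaves. Let $I$ have children $I_1,I_2$, and shrink $K$ to volume $N(I)$. Consider a section of $K$ orthogonal to a diameter. The two cones over it with apexes at the ends of the diameter lie in $K$, so its $(m-1)$-volume is at most
\[
m\vol K/\diam K\le m(\vol K)^q\le2mV(I)^q .
\]
A slab of width $102\rho$ orthogonal to this diameter therefore removes volume at most $c\rho V(I)^q=N(I)-N(I_1)-N(I_2)$. Position it so that one side has volume $N(I_1)$. The other side then has volume at least $N(I_2)$. The plots given by induction for the two sides are at least $100\rho$ apart, so their union is faithful.

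At the root, $N\le\sum_i(v_i+A\rho v_i^q)\le\sum_i(\varphi_i+2A\rho)^m$.
\end{proof}

Next we recall the power diagrams of \cite{aha}. Let $K$ be a convex body, let $p_i$ be distinct points, and let $v_i>0$ sum to $\vol K$. Then there are numbers $h_i$ such that the convex cells
\[
K_i=\{u\in K:\langle u,p_i\rangle+h_i\ge\langle u,p_j\rangle+h_j\text{ for all }j\}
\]
have volumes $v_i$. To find them, minimize $\int_K\max_i(\langle u,p_i\rangle+h_i)\,du-\sum_iv_ih_i$. This function is coercive modulo the addition of a common constant to all $h_i$, and its partial derivatives are $\vol K_i-v_i$. Adding two of the defining inequalities gives
\begin{equation}\label{eq:mono}
\langle u-u',p_i-p_j\rangle\ge0\qquad(u\in K_i,\ u'\in K_j).
\end{equation}

\begin{lemma}\label{lem:subst}
Let $0\le\rho_i\le\rho/2$, and let points $p_i$ in a ball of radius $R$ satisfy $|p_i-p_j|\ge d(x,y)+\rho_i+\rho_j$ for all $x\in Y_i$, $y\in Y_j$, $i\ne j$. Then
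\[
\Phi_\rho(Y)\le\|\Phi_{\rho_i}(Y_i)\|+C(R+\rho).
\]
\end{lemma}
\begin{proof}
First suppose that $R\le\rho/2$, and translate so that $|p_i|\le\rho/2$. Let $\varphi_i>\Phi_{\rho_i}(Y_i)$ and $\vol K\ge\sum_i\varphi_i^m$. Take a power diagram with $\vol K_i\ge\varphi_i^m$. By \eqref{eq:mono}, the sets $K_i+p_i$ and $K_j+p_j$ are at distance at least $|p_i-p_j|$. Plot each $Y_i$ faithfully in $K_i+p_i+\rho_i\ball\subseteq K+\rho\ball$. The union is faithful, so $\Phi_\rho(Y)\le\|\Phi_{\rho_i}(Y_i)\|$.

In general, divide the $p_i$ into $N\lesssim(1+R/\rho)^m$ groups, each lying in a ball of radius $\rho/2$. Apply the first case to each group and combine the groups by Lemma~\ref{lem:slice}. By Minkowski's inequality this adds at most $CN^{1/m}\rho$.
\end{proof}

\begin{lemma}\label{lem:holes}
Let finitely many points $p_i$, not necessarily distinct, lie in a cube of side $\rho$. Let $0<t_i\le\rho$ and $\sum_it_i^m\le2\rho^m$. Then there are points $u_i$ in a ball of radius $C\rho$ with
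\[
|u_i-u_j|\ge|p_i-p_j|+t_i+t_j\qquad(i\ne j).
\]
\end{lemma}
\begin{proof}
We may assume that the cube is $[0,1]^m$. Choose a closed dyadic subcube $I_i\ni p_i$ with side in $[t_i,2t_i)$. For $i\ne j$ let $d'(i,j)$ be the diameter of $I_i\cup I_j$ in the maximum norm. This is a metric on the indices, and $|p_i-p_j|+t_i+t_j\le(\sqrt m+2)\,d'(i,j)$. Write $V(A)=\sum_{i\in A}\vol I_i$. By \eqref{eq:sphi}, it suffices to prove the following claim: if the cubes of an index set $A$ lie in a dyadic cube $J$ of side $\ell$, then
\begin{equation}\label{eq:claim}
\Phi_\ell(A)\le C_2\ell+C_3V(A)^{1/m}.
\end{equation}
We use induction over the finitely many possible values of $\ell$.

Order $A$ by decreasing size of the cubes. Put $i$ in the layer $A_n$ if exactly $n-1$ earlier indices have a cube containing $I_i$. The cubes of one layer have disjoint interiors, and each cube of $A_{n+1}$ lies in a cube of $A_n$. Let $N$ be the first $n$ with $V(A_n)\le\ell^m/2$; this layer may be empty. Then
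\[
(N-1)\ell^m\le2V_0,\qquad\text{where }V_0=\sum_{n<N}V(A_n).
\]
The cubes $J'$ of layer $N$ have sides $\ell'\le\ell/2$, and $\|\ell'\|\le2^{-1/m}\ell$. They partition $A^*=\bigcup_{n\ge N}A_n$ into sets $A(J')$.

Two cubes with disjoint interiors, centers $z_1,z_2$ and sides $\ell_1,\ell_2$ satisfy $\ell_1+\ell_2\le2|z_1-z_2|$. The diameter of their union in the maximum norm is also at most $2|z_1-z_2|$. So Lemma~\ref{lem:subst} applies with $\rho=\ell$ and with four times the centers as its points. It gives
\[
\Phi_\ell(A_n)\le C\ell\quad(n<N),\qquad
\Phi_\ell(A^*)\le C\ell+\|\Phi_{\ell'}(A(J'))\| .
\]
Combining these sets by Lemma~\ref{lem:slice}, we get a constant $C_4$, independent of $C_2$ and $C_3$, with
\[
\Phi_\ell(A)\le C_4\ell+\Big(C_4^mV_0+\sum_{J'}\Phi_{\ell'}(A(J'))^m\Big)^{1/m}.
\]
Take $C_3=C_4$ and $C_2=C_4/(1-2^{-1/m})$. By induction and Minkowski's inequality, the right side is at most $C_4\ell+2^{-1/m}C_2\ell+C_3V(A)^{1/m}$. This is \eqref{eq:claim}.
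\end{proof}

The next lemma is step 4 of the scheme. Unlike Lemma~\ref{lem:subst}, it allows parts of any number of different sizes to be attached at the same position.

\begin{lemma}\label{lem:insert}
Let $0<\rho_i\le\rho/2$, and let points $p_i$ in a cube of side $\rho$ satisfy
\[
d(x,y)\le|p_i-p_j|+20(\rho_i+\rho_j)\qquad(x\in Y_i,\ y\in Y_j,\ i\ne j).
\]
Then $\Phi_\rho(Y)\le C_0\rho+\|\Phi_{\rho_i}(Y_i)+C_0\rho_i\|$, where $C_0$ depends only on $m$.
\end{lemma}
\begin{proof}
Put $\varphi_i=\Phi_{\rho_i}(Y_i)$ and sort the indices by decreasing ratio $\varphi_i/\rho_i$. Cut the list into consecutive blocks $g=1,2,\dots$, closing a block as soon as its sum of $\rho_i^m$ reaches $\rho^m$. Each block has sum at most $2\rho^m$, and each block but the last has sum at least $\rho^m$. Let $\psi_g^m$ be the sum of $\varphi_i^m$ over block $g$.

Apply Lemma~\ref{lem:holes} to a block with $t_i=\rho_i$, and then Lemma~\ref{lem:subst} with the points $21u_i$. It follows that the union of the parts in block $g$ has $\Phi_\rho\le\psi_g+C\rho$. Lemma~\ref{lem:slice} now gives
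\begin{equation}\label{eq:blocks}
\Phi_\rho(Y)^m\le\sum_g(\psi_g+C\rho)^m\le\sum_i\varphi_i^m+C\sum_g(\rho\psi_g^{m-1}+\rho^m).
\end{equation}

We charge the error term of each block $g\ge2$ to its predecessor. Let $\sigma$ be the least ratio in block $g-1$. Then $\psi_g^m\le2\sigma^m\rho^m$, and so
\[
\rho\psi_g^{m-1}+\rho^m\le2(\sigma^{m-1}+1)\rho^m\le2\sum_{i\text{ in block }g-1}(\rho_i\varphi_i^{m-1}+\rho_i^m).
\]
For $a,b\ge0$ and $C\ge1$ we have $a^m+C(ba^{m-1}+b^m)\le(a+Cb)^m$. Hence \eqref{eq:blocks} yields
\[
\Phi_\rho(Y)^m\le P^m+C(\rho\psi_1^{m-1}+\rho^m),\qquad P=\|\varphi_i+C\rho_i\|.
\]
Since $\psi_1\le P$, the same inequality bounds the right side by $(P+C\rho)^m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:boost}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W=\sum_Gw_G(s(G)+\Delta)^m$, and note that $W\ge\Delta^m$.

\textbf{1. Random sheets.} Select each $G$ independently with probability $1-e^{-w_G}\le w_G$, and let $S$ be the union of the selected sets. Each point is missed with probability at most $1/e<1/2$.

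Center an optimal plot of each selected $G$ in a cube whose side is $s(G)+\Delta$ rounded up to a power of two. Such cubes can be packed, largest first, into any dyadic cube of at least their total volume. Plots in different cubes are then at least $\Delta$ apart. Keeping one position for each point, we obtain a faithful plot of $S$ in a cube $[0,\sigma]^m$ with $\E\sigma^m\lesssim W$.

Let $(S_j,\pi_j,\sigma_j)$, $j\ge1$, be independent copies of this sheet, its plot and its side. Fix $x_0\in X$, and put $U_0=\{x_0\}$ and $U_j=U_{j-1}\cup S_j$. Almost surely $U_j=X$ for large $j$. A point $x\in U_j\setminus U_{j-1}$ has \emph{generation} $j$ and \emph{gap} $g(x)=d(x,U_{j-1})\in(0,\Delta]$.

\textbf{2. Patches.} Among the unassigned points of generation $j$, choose a \emph{center} $c$ of largest gap. Its \emph{patch} $O(c)$ consists of all unassigned points $x$ of generation $j$ with $|\pi_j(x)-\pi_j(c)|\le g(c)/2$. Repeat until all points of generation $j$ are assigned. Let $a_j$ be the sum of $g(c)^m$ over these centers.

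The balls of radius $g(c)/4$ around the positions $\pi_j(c)$ are disjoint and lie in $[-\Delta,\sigma_j+\Delta]^m$. If $S_j\ne\emptyset$, let $y(u)$ be the point of $S_j$ plotted nearest to $u\in\R^m$, with ties broken by a fixed order. If $u$ lies in the ball of $c$, then
\[
d(y(u),c)\le|\pi_j(y(u))-\pi_j(c)|\le g(c)/2,
\]
and therefore $y(u)\notin U_{j-1}$. But $y(u)$ depends only on the $j$-th sheet. Given that sheet, the event $y(u)\notin U_{j-1}$ has probability at most $2^{1-j}$. Integrating over $u$ gives
\[
\E a_j\lesssim2^{-j}\,\E(\sigma_j+2\Delta)^m\lesssim2^{-j}W .
\]
By Jensen's inequality, $R=\sum_{j\ge1}j^2a_j^{1/m}$ satisfies $\E R\lesssim W^{1/m}$. Fix an outcome in which the sheets cover $X$ and $R\lesssim W^{1/m}$.

\textbf{3. Attaching the patches.} A center $c$ of generation $j\ge1$ gets the \emph{scale} $r(c)=j^2g(c)\le R$. We regard $x_0$ as a center of generation $0$, with $O(x_0)=\{x_0\}$, $\pi_0(x_0)=0$ and $r(x_0)=2R$.

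For a center $c\ne x_0$, start from $c_0=c$. Given $c_{i-1}$, let $y_i$ be a nearest point of earlier generation, and let $c_i$ be the center of the patch containing $y_i$. Stop at the first $k$ with $r(c_k)\ge2r(c)$. Generations strictly decrease, so this happens at $x_0$ at the latest. Call $c_k$ the \emph{parent} of $c$, and $\alpha(c)=y_k\in O(c_k)$ its \emph{anchor}.

For $1\le i<k$, the centers $c_i$ have distinct generations $j_i\ge1$, and $g(c_i)<2r(c)/j_i^2$. Also $d(c_{i-1},y_i)=g(c_{i-1})$ and $d(y_i,c_i)\le g(c_i)/2$. Hence
\[
d(c,\alpha(c))\le g(c)+\frac32\sum_{i=1}^{k-1}g(c_i)\le\Big(1+3\sum_{j\ge1}j^{-2}\Big)r(c)\le6r(c).
\]

The centers now form a tree with root $x_0$. Let $Y(c)$ be the union of the patches in the subtree of $c$. By induction from the leaves, $Y(c)$ lies within distance $7r(c)$ of $c$. Indeed, $O(c)$ lies within $r(c)/2$ of $c$, and for a child $c'$ the set $Y(c')$ lies within $13r(c')\le\frac{13}2r(c)$ of $\alpha(c')\in O(c)$.

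\textbf{4. Insertion.} Let $c$ have generation $j$. We apply Lemma~\ref{lem:insert} to $Y(c)$ with $\rho=r(c)$ and two kinds of parts:
\begin{itemize}
\item the sets $Y(c')$ of the children, with position $\pi_j(\alpha(c'))$ and size $\rho_i=r(c')$;
\item the singletons $\{x\}$, $x\in O(c)$, with position $\pi_j(x)$ and arbitrarily small size.
\end{itemize}
All positions lie in a cube of side $r(c)$. The distance hypothesis holds because $\pi_j$ is faithful and $Y(c')$ lies within $13r(c')$ of its anchor. Letting the sizes of the singletons tend to zero, we find that $\Psi(c)=\Phi_{r(c)}(Y(c))+C_0r(c)$ satisfies
\[
\Psi(c)\le2C_0r(c)+\|\Psi(c')\|,
\]
where the norm runs over the children of $c$.

Let $R_l(c)^m$ be the sum of the $m$-th powers of the scales of all centers of generation $l$ in the subtree of $c$. Proper descendants have later generations. So $R_j(c)=r(c)$, and $R_l(c)=\|R_l(c')\|$ for $l>j$. Induction and Minkowski's inequality give $\Psi(c)\le2C_0\sum_lR_l(c)$. At the root, this sum is $2R+\sum_{l\ge1}l^2a_l^{1/m}=3R$. By \eqref{eq:sphi}, $s(X)\lesssim R\lesssim W^{1/m}$, which proves (a).

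\textbf{5. Duality.} By linear programming duality, the minimum of $W$ over all admissible $(w_G)$ equals the largest total mass of a measure $\mu$ on $X$ with $\mu(G)\le(s(G)+\Delta)^m$ for all nonempty $G$. By (a), a maximizer has $\mu(X)\gtrsim s(X)^m$. So $\nu^*=\mu/\mu(X)$ satisfies (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Start with weight $1$ on every point. In each of $N=\lceil4\theta^{-1}\ln n\rceil$ rounds, call the procedure with the normalized weights, and halve the weights in the returned set. A point that was returned $k$ times satisfies
\[
2^{-k}\le n(1-\theta/2)^N\le e^{-\theta N/4},
\]
so $k\ge\theta N/4$. Giving each returned set the coefficient $4/(\theta N)$, with multiplicity, is therefore admissible in Theorem~\ref{thm:main}(a). Its proof, run with the returned plots in place of optimal ones, has $W=4\theta^{-1}(L+\Delta)^m$.
\end{proof}

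\subsection{Proof of Theorem~\ref{thm:scores}}

\begin{proof}
\textbf{1. $B(\nu)\le m\,s(X)$.} Let $\pi$ be faithful with values in $[0,s]^m$. Take the power diagram of $[0,1]^m$ with points $\pi(x)$ and volumes $\nu(x)$, for $x$ in the support of $\nu$. Let $F=x$ on the cell $K_x$. By the divergence theorem,
\[
\sum_x\int_{\partial K_x}\langle\pi(x),\mathbf n\rangle=0,
\]
where $\mathbf n$ is the outer normal. On a common facet of $K_x$ and $K_y$, the outer normal of $K_x$ has the direction of $\pi(y)-\pi(x)$. So this facet contributes $-|\pi(x)-\pi(y)|\vol_{m-1}(K_x\cap K_y)$. Each face $u_i=1$ of the cube contributes at most $s$, and each face $u_i=0$ at most $0$. As $d(x,y)\le|\pi(x)-\pi(y)|$, we get $\Per(F)\le ms$.

\textbf{2. $M_\delta(\nu)\lesssim B(\nu)$.} Let $F$ be a display. Let $\mu$ be the surface measure on the common facets of its cells, weighted by the jumps of $F$, so that $\mu$ has mass $\Per(F)$. Put
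\[
\mu^*(u)=\sup_{t>0}\frac{\mu(Q(u,t))}{\vol Q(u,t)} .
\]
Join two independent uniform points $v,v'$ of $Q=Q(u,t)$ by changing one coordinate at a time. Each of the $m$ segments lies on a uniformly distributed axis-parallel chord of $Q$. The expected sum of the jumps on such a chord is at most $2t\mu(Q)/\vol Q$. Thus $\E\, d(F(v),F(v'))\le2mt\mu^*(u)$.

Now let $u$ be interior to a cell, and let $v_k$ be independent and uniform in $Q(u,2^{-k}t)$. Consecutive windows have volume ratio at most $2^m$, and $F(v_k)=F(u)$ for large $k$. Hence
\[
\E\,d(F(u),F(v_0))\le\sum_{k\ge0}\E\,d(F(v_k),F(v_{k+1}))\lesssim t\mu^*(u).
\]
Since $\vol Q(u,t)\ge\min(t,1)^m$, the Hardy--Littlewood maximal inequality gives $\mu^*\le C\Per(F)$ on a set of volume at least $3/4$. By Markov's inequality, almost every pixel of this set passes with slope $C\Per(F)$ and margin $1/4$.

\textbf{3. $\delta H(\nu)\le2mM_\delta(\nu)$.} Let $u\ne u'$ both pass with slope $L$ and margin $\delta$. Put $a=|u-u'|_\infty$, $t=ma/\delta$, $Q=Q(u,t)$ and $Q'=Q(u',t)$. If $t\ge1$, then $Q=Q'$. Otherwise all sides of $Q$ have length at least $t$, so $\vol(Q\setminus Q')\le(ma/t)\vol Q=\delta\vol Q$, and symmetrically. In both cases
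\[
\vol(Q\cup Q')\le\tfrac{1+\delta}2(\vol Q+\vol Q').
\]
So the two majorities share a pixel, and $d(F(u),F(u'))\le2Lt\le(2mL/\delta)|u-u'|$.

Let $G$ be the set of values of $F$ at passing pixels, and choose one passing pixel for each value. After scaling by $2mL/\delta$, these pixels form a faithful plot of $G$. Moreover $\nu(G)$ is at least the volume of the passing pixels.

\textbf{4. $s(X)\lesssim\sup_\nu H(\nu)$.} We may assume $|X|\ge2$. Theorem~\ref{thm:main}(b) gives $s(X)\lesssim H(\nu^*)+\Delta$. If $\nu$ is uniform on two points at distance $\Delta$, then a set of weight more than $1/2$ contains both, so $\Delta\le\sqrt m\,H(\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

\begin{proof}
For $A\subseteq Z$, let $s(A)$ be the supremum of $s$ over the finite subsets of $A$. If $s(A)\le L$, then compactness of $([0,L]^m)^A$ gives a faithful plot of all of $A$ in $[0,L]^m$, and its inverse is $1$-Lipschitz. Conversely, choosing preimages under a Lipschitz map and scaling gives a faithful plot. So $A$ is a Lipschitz image if and only if $s(A)<\infty$. Part (a) now follows from Theorem~\ref{thm:scores}.

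For (b), we first note a stability property. Let $G$ be finite with all pairwise distances at least $4\eta$, and suppose that every $x\in G$ is within $\eta$ of a point $a_x\in A$. Then $d(x,y)\le2d(a_x,a_y)$ for $x,y\in G$, so
\begin{equation}\label{eq:stable}
s(G)\le2s(A).
\end{equation}
In particular, the closure of a Lipschitz image is a Lipschitz image, and it suffices to consider closed ones.

The two alternatives exclude each other. Suppose that the first fails. Let $U$ be the union of all open sets that are covered by countably many Lipschitz images. By separability $U$ is such a set itself, so $Z'=Z\setminus U$ is closed and nonempty. If an open set $O$ meets $Z'$, then $s(O\cap Z')=\infty$, because otherwise $O\subseteq U$.

Let $\mathcal P$ be the space of Borel probability measures on $Z'$ with the Prokhorov metric. It is complete, and the finitely supported measures are dense in it. For an integer $L\ge1$, call a finitely supported $\nu\in\mathcal P$ \emph{$L$-hard} if $\nu(G)\le1/L$ for all finite $G$ with $s(G)\le2L$. Every ball of $Z'$ contains finite sets of arbitrarily large canvas size. So by Theorem~\ref{thm:main}(b), it supports an $L$-hard measure. Finite mixtures of $L$-hard measures are $L$-hard. Replacing each atom of a finitely supported measure by an $L$-hard measure on a small ball, we see that the $L$-hard measures are dense.

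Let $\nu$ be $L$-hard. Choose $0<\eta\le1/L$ such that its atoms are at least $4\eta$ apart. If $\mu$ is at Prokhorov distance less than $\eta$ from $\nu$, and $A\subseteq Z'$ is closed with $s(A)\le L$, then \eqref{eq:stable} gives
\[
\mu(A)\le\nu\{x:d(x,A)<\eta\}+\eta\le2/L .
\]
So for each $L$ this bound holds, for all such $A$, on a dense open subset of $\mathcal P$. By Baire's theorem, some $\mu$ satisfies it for all $L$. This measure vanishes on every Lipschitz image.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
(a) Take $n$ points at mutual distance $1$. Comparing volumes gives $s(X)\gtrsim n^{1/m}$. Returning a heaviest point satisfies the hypothesis of the corollary with $\theta=1/n$ and $L=0$.

(b) Let $X$ be the disjoint union of sets $X_1,\dots,X_T$ with $|X_k|=2^{km}$. For distinct $x\in X_k$ and $y\in X_l$, put $d(x,y)=\max(2^{-k},2^{-l})$. In a faithful plot, place an open ball of radius $2^{-k-1}$ around each point of $X_k$. All these balls are disjoint, so $(s(X)+1)^m\gtrsim T\gtrsim\log|X|$.

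Given $Y$ with $n$ points, let $k_0\ge1$ be least with $2^{k_0m}\ge n/4$. The sets $X_k$ with $k<k_0$ have fewer than $n/2$ points in total. The rest of $Y$ has diameter at most $(4/n)^{1/m}$. It fits on a grid with this spacing and with side at most $4^{1/m}\le2$.

(c) Let $X=\{1,2,3,4\}^T$, with $d(x,y)=2^{-k}$ if the longest common prefix of $x\ne y$ has length $k$. Related Cantor sets, due to be excluded from Lipschitz images by an argument of Alberti and Cs\"ornyei, are discussed in \cite[Remarks 1.7 and 1.8]{bs}. A \emph{$k$-cluster} is the set of words with a given prefix of length $k$.

In a faithful plot in $[0,s]^2$, the open $2^{-k}$-neighborhoods of the $k$-clusters are disjoint. Let $b_k^2$ be the least of their areas. The neighborhood of a $(k-1)$-cluster is the Minkowski sum of a union of four of these with a disc of radius $2^{-k}$. The Brunn--Minkowski inequality gives $b_{k-1}\ge2b_k+2^{-k}$. Hence $s+2\ge b_0\ge T/2$.

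Now let $\nu$ be any weighting. Traverse the squares of a very fine dyadic grid in depth-first order. Fill them by vertical strips with the words in lexicographic order, giving area $\nu(x)$ to $x$. Each cluster then occupies at most six dyadic squares of each size, together with parts of at most two finest squares. The total area of these parts can be made arbitrarily small.

Let $L\ge2$ and $t_k=2^{1-k}/L$. Call a pixel $u$ \emph{safe} if, for each $k=1,\dots,T$, it lies in one of the full squares of its $k$-cluster, at distance at least $t_k$ in the maximum norm from the corners of that square. For $t\le t_k$, this square contains the whole of $Q(u,t)$ in one coordinate and at least half of it in the other.

Safe pixels pass with slope $L$ and margin $0$. This is trivial at radii with $Lt\ge1$. Otherwise, let $k\le T$ be least with $2^{-k}\le Lt$, or $k=T$ if there is none. Then $t\le t_k$, and the $k$-cluster has diameter at most $Lt$.

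The full squares of a $k$-cluster $Y$ contribute unsafe area at most $Ct_k^2\log(2+\nu(Y)/t_k^2)$, since a square of side $\ell$ contributes at most $\min(\ell^2,4t_k^2)$. By concavity, the sum over the $4^k$ clusters is at most $CL^{-2}\log L$. The sum over $k$ is below $1/4$ for $L=C\sqrt{T\log T}$.
\end{proof}

\end{document}
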